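# COSMIC CONVERGENCE OF IMAGES: AN EXACT CRITERION AND A SHARP SERIES TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets gave sufficient conditions for a mapping $S:\mathbb R^d\rightrightarrows\mathbb R^n$ to preserve paracosmic convergence of sets to a closed limit $C$. We give necessary and sufficient conditions, and then study when their kernel condition can be dropped. If $S$ is continuous on $C$ and the horizon directions of its graph over $C^\infty$ are attained over $C$, then $S+A$ preserves convergence to $C$ for all matrices $A$ outside a meager set. That set is Lebesgue null if, at each scale $2^k$, the graph over $C$ comes within $O(\psi_k)$ of each of its horizon rays, where $\psi_k\ge1$ is nondecreasing and $\sum_k\psi_k^{-n}=\infty$. In that case we also obtain a rate of convergence. For $d>n$, the series test and the rate are both optimal, already for linear mappings.

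**Keywords:** set convergence, paracosmic convergence, horizon cone, dense projections, porosity.

---

The images of a convergent sequence of unbounded sets may acquire limit points that have nothing to do with the image of the limit set. Rockafellar and Wets [**8**] introduced paracosmic convergence, called total convergence in [**9**], to control this effect. Their main theorem shows that a paracosmically continuous mapping preserves this convergence under two conditions on its horizon mapping. The principal one, which we call the *kernel condition*, forbids the horizon mapping to send a horizon direction of the limit set to zero.

Conditions of this kind recur throughout the subject. They appear in the convex theory of McLinden and Bergstrom [**6**], in the later treatment in [**9**, Chapters 4 and 5], and in the work of Penot and Zălinescu [**7**] in normed spaces. The Lipschitz estimate of Royset [**10**, Theorem 3.5] similarly requires a bound on preimages. Yet the kernel condition is restrictive. If the horizon cone of the limit set contains a subspace of dimension $n+1$, it fails for every linear mapping into $\mathbb R^n$.

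We improve the theorem in two ways. For an individual mapping, a compactness argument replaces its hypotheses by necessary and sufficient ones. The main work concerns the *tilted* mappings $S+A$, with $A$ linear. Assuming continuity and a tilt-invariant strengthening of the other horizon condition, both automatic for linear $S$, we show that no kernel condition is needed for a residual set of tilts. For almost every tilt, the answer depends on the gaps between the graph and its horizon rays. Gaps of size $(\log t)^{1/n}$ at distance $t$ are harmless. When $d>n$, gaps of size $(\log t)^\alpha$ with $\alpha>1/n$ can make almost every linear mapping fail.

The closest earlier work on generic mappings concerns the image of one fixed set. Generic closedness of images was proved for convex cones by Borwein and Moors [**1**], for convex sets by Dinh and Pham [**4**], and for tilts of semialgebraic mappings by Dinh, Jelonek and Pham [**3**]. For convex sets, the generic alternative between the kernel condition and surjectivity is already in [**4**]. Boshernitzan [**2**] proved that, apart from a meager null set of directions, a projection of a planar set is either proper on that set or has dense image. He deduced that planar sets with bounded gaps have dense projections in almost every direction, and asked whether unbounded gaps can be allowed. Our test answers that question.

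Section 1 fixes notation, and section 2 contains the exact criterion. The measure estimates are in section 3, the main theorem is in section 4, and section 5 proves sharpness.

## 1. COSMIC DISTANCES

We write $\mathbb B$ for the closed unit ball, $|\cdot|$ for Euclidean and operator norms, and $\operatorname{vol}$ for Lebesgue measure. Put $\langle x\rangle=(1+|x|^2)^{1/2}$. The *horizon cone* $C^\infty$ of a nonempty set $C$ consists of all limits of $\lambda^\nu x^\nu$ with $x^\nu\in C$ and $\lambda^\nu\downarrow0$.

The cosmic space $\operatorname{csm}\mathbb R^n$ consists of $\mathbb R^n$ and the direction points $\operatorname{dir}x$, $x\ne0$. It is identified with a closed hemisphere in $\mathbb R^{n+1}$ by
$$h(x)=(x,-1)/\langle x\rangle,\qquad h(\operatorname{dir}x)=(x/|x|,0).$$
The closure of $C$ in this compact space is $\operatorname{csm}C=\operatorname{cl}C\cup\operatorname{dir}C^\infty$. We use the metric $d^c(p,q)=|h(p)-h(q)|$, which differs from the geodesic metric of [**8**] by a factor of at most $\pi/2$. Note that $d^c(x,\operatorname{dir}x)\le1/|x|$.

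For nonzero vectors $a,b$ and points $x,x'$, one has
$$\Big|\frac a{|a|}-\frac b{|b|}\Big|\le\frac{2|a-b|}{|a|},\qquad\text{hence}\qquad d^c(x,x')\le\frac{2|x-x'|}{\langle x\rangle}.\tag{1–1}$$
In the other direction,
$$|x-x'|\le2\langle x\rangle^2d^c(x,x')\qquad\text{when } d^c(x,x')\le\frac1{2\langle x\rangle}.\tag{1–2}$$
Indeed, comparing last coordinates gives $\langle x'\rangle\le2\langle x\rangle$. If $(a,\beta)=h(x)-h(x')$, then $x-x'=\langle x'\rangle(a+\beta x)$, and the Cauchy–Schwarz inequality applies.

Let $d\!l^c$ be the Pompeiu–Hausdorff distance associated with $d^c$, with value $\infty$ when exactly one of the sets is empty. For a nonempty closed set $C$, *paracosmic convergence* $C^\nu\xrightarrow{p}C$ means $d\!l^c(C^\nu,C)\to0$; see [**8**, 4.2].

**1.1. Lemma.** *For a nonempty set $D$, one has $D^\nu\xrightarrow{p}\operatorname{cl}D$ if and only if*

(i) *every open set that meets $D$ meets $D^\nu$ for all large $\nu$, and*

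(ii) *every cosmic limit of points $x^\nu\in D^\nu$, taken along a subsequence, lies in $\operatorname{csm}D$.*

**Proof.** In a compact metric space, Pompeiu–Hausdorff and Painlevé–Kuratowski convergence to a nonempty closed set coincide. Since inner limits are closed and $D$ is dense in $\operatorname{csm}D$, the inner inclusion need only be checked on $D$. $\square$

A mapping $S:\mathbb R^d\rightrightarrows\mathbb R^n$ is *continuous on $C$* if $S(u^\nu)\to S(u)$ in the Painlevé–Kuratowski sense whenever $u^\nu\to u\in C$. It is *paracosmically continuous on $C$* if, in addition, all cosmic cluster points of points $x^\nu\in S(u^\nu)$ lie in $\operatorname{csm}S(u)$. Its horizon mapping is defined by $\operatorname{gph}S^\infty=(\operatorname{gph}S)^\infty$.

**1.2. Theorem.** (Rockafellar and Wets [**8**, Theorem 5.7]). *Suppose $S$ is paracosmically continuous on $C$, and*
$$(S^\infty)^{-1}(0)\cap C^\infty=\{0\},\tag{1–3}$$
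$$S^\infty(C^\infty)\subset S(C)^\infty.\tag{1–4}$$
*Then $C^\nu\xrightarrow{p}C$ implies $S(C^\nu)\xrightarrow{p}S(C)$.*

The kernel condition is (1–3).

## 2. STABLE MAPPINGS

**2.1. Definition.** *Let $C$ be closed, with $S(C)\ne\emptyset$. The mapping $S$ is stable at $C$ if $S(C^\nu)\xrightarrow{p}\operatorname{cl}S(C)$ whenever $C^\nu\xrightarrow{p}C$.*

The horizon mapping rescales arguments and values by a common factor, so it loses information when they grow at different speeds. We therefore compactify the two variables separately. Let $\overline S$ be the mapping whose graph is the closure of $\operatorname{gph}S$ in $\operatorname{csm}\mathbb R^d\times\operatorname{csm}\mathbb R^n$. A related device, the cone of directions along which a function can stay bounded, occurs in [**9**, Chapter 4]. As usual, $S^{-1}(O)=\{u\mid S(u)\cap O\ne\emptyset\}$.

**2.2. Theorem.** *Let $S:\mathbb R^d\rightrightarrows\mathbb R^n$ be arbitrary, and let $C$ be closed with $S(C)\neq\emptyset$. Then $S$ is stable at $C$ if and only if*

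(a) *$C\cap\operatorname{int}S^{-1}(O)\ne\emptyset$ for every open set $O\subset\mathbb R^n$ that meets $S(C)$, and*

(b) *$\overline S(\operatorname{csm}C)\subset\operatorname{csm}S(C)$.*

**Proof.** Assume (a) and (b), and let $C^\nu\xrightarrow{p}C$. If an open set $O$ meets $S(C)$, then $C^\nu$ eventually meets $\operatorname{int}S^{-1}(O)$, so $S(C^\nu)$ meets $O$. Next suppose $x^\nu\in S(u^\nu)$, $u^\nu\in C^\nu$, and $x^\nu\to q$ cosmically along a subsequence. Along a further subsequence, $u^\nu\to p\in\operatorname{csm}C$. Hence $q\in\overline S(p)\subset\operatorname{csm}S(C)$, and 1.1 gives stability.

If (a) fails for $O$, then $C$ lies in the closure of $U=\mathbb R^d\setminus S^{-1}(O)$. Take a finite $1/\nu$-net of $C$ for $d^c$, and move each of its points by less than $1/\nu$ into $U$. The resulting sets converge paracosmically to $C$, but their images miss $O$.

If (b) fails, there are points $x^\nu\in S(u^\nu)$ with $u^\nu\to p\in\operatorname{csm}C$ and $x^\nu\to q\notin\operatorname{csm}S(C)$. Then $C\cup\{u^\nu\}\xrightarrow{p}C$, and the images violate 1.1(ii). $\square$

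To recover 1.2, note first that continuity gives (a). For (b), let $x^\nu\in S(u^\nu)$ with $u^\nu\to p\in\operatorname{csm}C$ and $x^\nu\to q$. If $p\in C$, then $q\in\operatorname{csm}S(p)$. Otherwise the normalized pairs $(u^\nu,x^\nu)$ cluster at a unit vector $(u,x)\in\operatorname{gph}S^\infty$ with $u\in C^\infty$. Condition (1–3) gives $x\ne0$, so $q=\operatorname{dir}x$, and (1–4) applies. Taking $u^\nu\in C$ in this argument also shows that $S(C)$ is closed.

Neither horizon condition is necessary. The mapping $u\mapsto u/\langle u\rangle^{1/2}$ violates (1–3) at every unbounded set, and complex squaring on $\mathbb R^2$ violates (1–4) at a ray. Both extend continuously to the cosmic space, so by 2.2 both are stable at every nonempty closed set.

For linear mappings the criterion becomes an alternative.

**2.3. Proposition.** *Let $L:\mathbb R^m\to\mathbb R^n$ be linear and onto, and let $\Gamma\subset\mathbb R^m$ be nonempty and closed. Then $L$ is stable at $\Gamma$ if and only if $\ker L\cap\Gamma^\infty=\{0\}$ or $L(\Gamma)$ is dense. In the first case there is a constant $\kappa$ such that*
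$$d\!l^c(L(\Gamma'),L(\Gamma))\le\kappa\,d\!l^c(\Gamma',\Gamma)\qquad\text{for all }\Gamma'\subset\mathbb R^m.$$

**Proof.** Put $\tilde L(z,\beta)=(Lz,\beta)$, so that $h(Lz)=\tilde Lh(z)/|\tilde Lh(z)|$. If $\ker L\cap\Gamma^\infty=\{0\}$, then $|\tilde L(\cdot)|$ has a positive minimum $\mu$ on the compact set $h(\operatorname{csm}\Gamma)$. By (1–1),
$$d^c(Lz,Lz')\le2\mu^{-1}|\tilde L|\,d^c(z,z')\qquad(z\in\Gamma,\ z'\in\mathbb R^m),$$
which proves the estimate. If $L(\Gamma)$ is dense, then 2.2(b) is trivial, and 2.2(a) follows from continuity.

If neither condition holds, choose $0\ne w\in\ker L\cap\Gamma^\infty$ and $z$ with $Lz\notin\operatorname{cl}L(\Gamma)$. The sets $\Gamma\cup\{z+\nu w\}$ converge paracosmically to $\Gamma$, and all their images contain $Lz$. $\square$

## 3. DENSE IMAGES

By 2.3, dispensing with the kernel condition amounts to showing that its failure forces a dense image. In this section $\Gamma\subset\mathbb R^d\times\mathbb R^n$ is nonempty and closed. For $A\in\mathbb R^{n\times d}$, put
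$$P_A(u,x)=x+Au.$$
This mapping is onto, and every nonzero vector $(u,x)$ in its kernel has $u\ne0$. The matrices for which $P_A$ is not stable at $\Gamma$ form the set
$$E(\Gamma)=\{A\mid \ker P_A\cap\Gamma^\infty\ne\{0\},\ \operatorname{cl}P_A(\Gamma)\ne\mathbb R^n\}.$$

**3.1. Proposition.** *The set $E(\Gamma)$ is meager. If $\Gamma$ is semialgebraic, then $E(\Gamma)$ is semialgebraic of dimension less than $nd$.*

**Proof.** The set $E(\Gamma)$ is the union, over $y\in\mathbb Q^n$ and rational $r>0$, of the closed sets
$$E_{y,r}=\{A\mid\ker P_A\cap\Gamma^\infty\ne\{0\},\ d(y,P_A(\Gamma))\ge r\}.$$
Given $A\in E_{y,r}$, choose $z^\nu=(u^\nu,x^\nu)\in\Gamma$ and $\lambda^\nu\downarrow0$ such that $\lambda^\nu z^\nu$ tends to a nonzero vector of $\ker P_A$. For large $\nu$, set
$$A^\nu=A+(y-P_Az^\nu)(u^\nu)^{\mathsf T}/|u^\nu|^2.$$
Then $P_{A^\nu}z^\nu=y$, so $A^\nu\notin E_{y,r}$. Moreover,
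$$|A^\nu-A|=|\lambda^\nu y-P_A(\lambda^\nu z^\nu)|\big/|\lambda^\nu u^\nu|\to0.$$
Thus $E_{y,r}$ is nowhere dense. If $\Gamma$ is semialgebraic, so is $E(\Gamma)$ by the Tarski–Seidenberg theorem, and a semialgebraic set with empty interior has lower dimension. $\square$

For Lebesgue measure, it matters how closely a set follows its horizon rays.

**3.2. Definition.** *A gauge is a nondecreasing sequence $\psi=(\psi_k)_{k\ge1}$ of real numbers with $\psi_1\ge1$. A nonempty closed subset $\Gamma$ of a Euclidean space has gaps of order $\psi$ if, for each nonzero $w\in\Gamma^\infty$, there is $M\ge1$ such that for every $k\ge1$*
$$|z-tw|\le M\psi_k\quad\text{for some } z\in\Gamma\text{ and } t\in[2^k/M,\,2^kM].\tag{3–1}$$

No uniformity in $w$ is required. It suffices that $d(2^kw,\Gamma)=O(\psi_k)$ for each unit vector $w\in\Gamma^\infty$. Closed star-shaped sets, nonconvex cones among them, have gaps of order $\psi\equiv1$, and so do lattices.

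With a gauge we associate the quantities
$$\Sigma_K=\sum_{k=1}^K\psi_k^{-n},\qquad \varepsilon_K=\Big(\frac{\log(2+\Sigma_K)}{\Sigma_K}\Big)^{1/n},\qquad \omega(\delta)=\varepsilon_{\lfloor\log_2(1/\delta)\rfloor}\tag{3–2}$$
for $0<\delta\le1/2$, and we put $\omega(0)=0$. The sequence $\varepsilon_K$ decreases, and it tends to zero when $\Sigma_K\to\infty$.

The next lemma uses a volume argument familiar from the theory of porous sets; compare Koskela and Rohde [**5**]. The relative size of the holes is allowed to vary with the scale.

**3.3. Lemma.** *Let $F\subset\mathbb R^n$ be nonempty and compact, let $r>0$, and let $J$ be a finite set of positive integers, with numbers $\theta_k\ge1$ for $k\in J$. Suppose that for all $v\in F$ and $k\in J$ there is a point $p$ with*
$$|p-v|\le\theta_kr2^{-k},\qquad d(p,F)\ge r2^{-k}.$$
*Then*
$$\operatorname{vol}F\le\operatorname{vol}(F+r\mathbb B)\exp\Big(-\sum_{k\in J}(20\theta_k)^{-n}\Big).$$

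**Proof.** Write $V(s)=\operatorname{vol}(F+s\mathbb B)$. Fix $k\in J$, and put $s=r2^{-k}$ and $\theta=\theta_k$. Let $v_1,\dots,v_m$ be a maximal family in $F$ with mutual distances greater than $4\theta s$. By maximality,
$$V(s)\le m(5\theta s)^n\operatorname{vol}\mathbb B.$$
On the segment from $v_i$ to the corresponding point $p$, choose $q_i$ with $d(q_i,F)=3s/4$. The points $q_i$ are more than $2\theta s$ apart. The open balls of radius $s/4$ about them are therefore disjoint, and they lie in $\{q\mid s/2<d(q,F)<s\}$. Hence
$$V(s)-V(s/2)\ge m(s/4)^n\operatorname{vol}\mathbb B\ge(20\theta)^{-n}V(s).$$
Thus $V(r2^{-k-1})\le\exp(-(20\theta_k)^{-n})V(r2^{-k})$ for $k\in J$. Chain these inequalities, using the monotonicity of $V$ at the other scales. $\square$

We apply the lemma to one column of $A$ at a time. The idea of converting a ball missed by the image into a hole in the set of parameters is used in [**2**, section 3].

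**3.4. Theorem.** *Suppose $\Gamma$ has gaps of order $\psi$, with $\sum_k\psi_k^{-n}=\infty$, and put $\Gamma_K=\Gamma\cap2^K\mathbb B$. For almost every $A$, either $\ker P_A\cap\Gamma^\infty=\{0\}$ or*
$$d\!l^c(P_A(\Gamma_K),\mathbb R^n)=O(\varepsilon_K)\qquad(K\to\infty).\tag{3–3}$$
*In particular, $E(\Gamma)$ has measure zero.*

**Proof.** For an integer $M\ge1$, let $W_M$ be the set of unit vectors that satisfy (3–1) for every $k$. It is compact because $\Gamma$ is closed. For $1\le j\le d$, let $N_{M,j}$ be the compact set of matrices $A$ such that $|A|\le M$ and $P_Aw=0$ for some $w=(u,x)\in W_M$ with $|u_j|\ge1/M$.

These countably many sets cover all $A$ with $\ker P_A\cap\Gamma^\infty\ne\{0\}$. It therefore suffices to prove (3–3) almost everywhere in one of them, say $N=N_{M,j}$. The positive constants $c,c_1,c_2$ below depend only on $M,n,d$.

*Step 1: missing one ball.* For $0<\tau\le1$ and $|y|\le1/\tau$, consider the compact set
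$$N(y,\tau,K)=\{A\in N\mid d(y,P_A(\Gamma_K))\ge\tau\langle y\rangle\}.$$
We claim that
$$\operatorname{vol}N(y,\tau,K)\le c_1\exp(-c\,\tau^n\Sigma_K).\tag{3–4}$$

Let $k_0$ be the least integer with $2^{k_0/2}\ge2M^3$, and put
$$J=\{k\mid k_0\le k\le K-k_0,\ \psi_k\le2^{k/2}\}.$$
Since $\psi_k\ge1$ and $\sum_{k\ge1}2^{-k/2}<3$,
$$\sum_{k\in J}\psi_k^{-n}\ge\Sigma_K-2k_0-3.$$

Fix all columns except the $j$th, and write $A(v)$ for the matrix whose $j$th column is $v$. Let
$$F=\{v\mid A(v)\in N(y,\tau,K)\}\subset M\mathbb B,$$
and suppose $F$ is nonempty. Take $v\in F$ and $k\in J$. Let $w$ be a vector witnessing $A(v)\in N$, and let $z=(u',x')$ and $t$ be given by (3–1). Then $|z-tw|\le M2^{k/2}\le2^k/(2M^2)$. Consequently
$$\frac{2^k}{2M^2}\le|u'_j|\le|z|\le2M2^k\le2^K,$$
so $z\in\Gamma_K$. Also,
$$|P_{A(v)}z|=|P_{A(v)}(z-tw)|\le2M^2\psi_k.$$

Define $p=v+(y-P_{A(v)}z)/u'_j$. The preceding bounds give
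$$|p-v|\le2M^22^{-k}\big(|y|+2M^2\psi_k\big)\le6M^4\psi_k\langle y\rangle2^{-k}.$$
For every $v'\in\mathbb R^n$,
$$P_{A(v')}z-y=u'_j(v'-p).$$
When $v'\in F$, the left side has norm at least $\tau\langle y\rangle$. Hence $d(p,F)\ge\tau\langle y\rangle2^{-k}/(2M)$.

Lemma 3.3 thus applies with $r=\tau\langle y\rangle/(2M)\le1$ and $\theta_k=12M^5\psi_k/\tau$. With $c=(240M^5)^{-n}$, it yields
$$\operatorname{vol}F\le\operatorname{vol}\big((M+1)\mathbb B\big)\exp\big(-c\,\tau^n(\Sigma_K-2k_0-3)\big).$$
The other columns range over a bounded set and $\tau\le1$, so Fubini's theorem gives (3–4).

*Step 2: a cosmic net.* Let $Y$ be a maximal subset of $\tau^{-1}\mathbb B$ with mutual $d^c$-distances greater than $\tau$. Since $h$ maps into an $n$-dimensional sphere, $Y$ has $O(\tau^{-n})$ points. A point outside $\tau^{-1}\mathbb B$ is within cosmic distance $\tau$ of its radial projection onto that ball. Thus every point of $\mathbb R^n$ is within cosmic distance $2\tau$ of $Y$.

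If $A\in N$ belongs to none of the sets $N(y,\tau,K)$ with $y\in Y$, then (1–1) puts every $y\in Y$ within cosmic distance $2\tau$ of $P_A(\Gamma_K)$. Therefore
$$\operatorname{vol}\{A\in N\mid d\!l^c(P_A(\Gamma_K),\mathbb R^n)>4\tau\}\le c_2\tau^{-n}\exp(-c\,\tau^n\Sigma_K).\tag{3–5}$$

*Step 3: summation.* Let $K_i$ be the least $K$ with $\Sigma_K\ge2^i$, and define $\tau_i>0$ by $c\,\tau_i^n2^i=2i$. For large $i$ one has $\tau_i\le1$, and the right side of (3–5) at $(\tau_i,K_i)$ is $O(2^ie^{-2i})$. By the Borel–Cantelli lemma, almost every $A\in N$ satisfies
$$d\!l^c(P_A(\Gamma_{K_i}),\mathbb R^n)\le4\tau_i\qquad\text{for all large }i.$$
For $K_i\le K<K_{i+1}$, we have $\Gamma_K\supset\Gamma_{K_i}$ and $2^i\le\Sigma_K<2^{i+1}$. The latter gives $\tau_i=O(\varepsilon_K)$, and (3–3) follows. $\square$

## 4. IMAGES UNDER TILTED MAPPINGS

For a mapping $S$ and a set $C$, write
$$\Gamma(S,C)=\operatorname{gph}S\cap(C\times\mathbb R^n).$$
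The tilted mapping $(S+A)(u)=S(u)+Au$ satisfies $(S+A)(C)=P_A(\Gamma(S,C))$. Our only condition on $S^\infty$ will be
$$\operatorname{gph}S^\infty\cap(C^\infty\times\mathbb R^n)\subset\Gamma(S,C)^\infty.\tag{4–1}$$
This is (1–4) for the mapping $u\mapsto\{u\}\times S(u)$. It holds for every linear $S$, whatever its kernel.

**4.1. Lemma.** *Let $C$ be closed with $S(C)\ne\emptyset$. Suppose $S$ is continuous on $C$ and (4–1) holds. Then $\Gamma(S,C)$ is closed, and $C^\nu\xrightarrow{p}C$ implies $\Gamma(S,C^\nu)\xrightarrow{p}\Gamma(S,C)$.*

**Proof.** Closedness follows from continuity. Given $(u,x)\in\Gamma(S,C)$, choose $u^\nu\in C^\nu$ tending to $u$. For large $\nu$, continuity provides $x^\nu\in S(u^\nu)$ tending to $x$. This verifies 1.1(i).

By continuity again, ordinary cluster points of points $(u^\nu,x^\nu)\in\Gamma(S,C^\nu)$ belong to $\Gamma(S,C)$. If instead a subsequence tends to $\operatorname{dir}(u,x)$, then $(u,x)\in\operatorname{gph}S^\infty$. Either $u=0$ or $u^\nu\to\operatorname{dir}u$, and in both cases $u\in C^\infty$. Now (4–1) gives 1.1(ii). $\square$

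The following theorem is our main result.

**4.2. Theorem.** *Let $C\subset\mathbb R^d$ be closed, and let $S:\mathbb R^d\rightrightarrows\mathbb R^n$ be continuous on $C$, with $S(C)\ne\emptyset$. Assume (4–1), and put $\Gamma=\Gamma(S,C)$.*

(a) *The mapping $S+A$ is stable at $C$ for all $A$ outside a meager subset of $\mathbb R^{n\times d}$. If $\Gamma$ is semialgebraic, this subset can be taken semialgebraic of dimension less than $nd$.*

(b) *If $\Gamma$ has gaps of order $\psi$ and $\sum_k\psi_k^{-n}=\infty$, then $S+A$ is stable at $C$ for almost every $A$.*

(c) *Under the hypothesis of* (b), *for almost every $A$ there are $\kappa,\delta_0>0$ such that*
$$d\!l^c\big((S'+A)(C'),(S+A)(C)\big)\le\kappa\,\omega(\delta)\tag{4–2}$$
*for every mapping $S'$ and set $C'$ with $\delta:=d\!l^c(\Gamma(S',C'),\Gamma)\le\delta_0$. Here $\omega$ is given by (3–2).*

**Proof.** If $A\notin E(\Gamma)$, then $P_A$ is stable at $\Gamma$ by 2.3, so $S+A$ is stable at $C$ by 4.1. Parts (a) and (b) now follow from 3.1 and 3.4.

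For (c), fix $A$ satisfying the alternative in 3.4, and write $\Gamma'=\Gamma(S',C')$. If $\delta=0$, then $\operatorname{cl}\Gamma'=\Gamma$ and the two images have the same closure. Assume that $\delta>0$ is small. Since $\Sigma_K\le K$, we have $\varepsilon_K^n\ge(\log2)/K$, and hence
$$\delta\le\delta^{1/3}=O(\omega(\delta)).\tag{4–3}$$
If $\ker P_A\cap\Gamma^\infty=\{0\}$, the estimate in 2.3 therefore suffices.

Otherwise (3–3) holds. Put $m=\lfloor\log_2(1/\delta)\rfloor$ and $K=\lfloor m/3\rfloor$. Each $z\in\Gamma_K$ satisfies $\langle z\rangle\le2\delta^{-1/3}$, and there is $z'\in\Gamma'$ with $d^c(z,z')\le2\delta$. For small $\delta$, (1–2) applies and gives $|z-z'|\le16\delta^{1/3}$. By (1–1) and (3–3),
$$d\!l^c(P_A(\Gamma'),\mathbb R^n)\le O(\varepsilon_K)+32|P_A|\delta^{1/3}.$$
Since $P_A(\Gamma)$ is dense, the left side equals the left side of (4–2).

Finally, $m\le4K$ for small $\delta$. The monotonicity of $\psi$ gives $\Sigma_K\le\Sigma_m\le4\Sigma_K$, so $\varepsilon_K\le4^{1/n}\omega(\delta)$. Together with (4–3), this proves (c). $\square$

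The exceptional matrices do not depend on the approximating sequence. For a prescribed tilt, such as $A=0$, stability has to be decided by 2.2.

One cannot replace (4–1) by (1–4) for the tilted mapping. Take $S(u)=u\cos\pi u$ on $\mathbb R$, $C=\{1,2,\dots\}$ and $|A|<1$. The set $(S+A)(C)$ has horizon cone $\mathbb R$, so (1–4) holds for $S+A$. This set is bounded away from $0$, while $S+A$ has zeros tending to $+\infty$. Thus 2.2(b) fails for a whole interval of tilts.

In the following cases, the hypotheses of 4.2 reduce to conditions on the sets alone.

**4.3. Corollary.** *Let $S=G+T$, where $G:\mathbb R^d\to\mathbb R^n$ is Lipschitz continuous and positively homogeneous, and $T:\mathbb R^d\rightrightarrows\mathbb R^n$ is continuous with nonempty values and bounded range. Let $C$ be nonempty and closed. Then $S+A$ is stable at $C$ for a residual set of $A$. If $C$ has gaps of order $\psi$ with $\sum_k\psi_k^{-n}=\infty$, it is stable at $C$ for almost every $A$.*

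**Proof.** Boundedness of $T$ and homogeneity of $G$ give
$$\operatorname{gph}S^\infty=\operatorname{gph}G,\qquad\Gamma(S,C)^\infty=\{(u,G(u))\mid u\in C^\infty\}.$$
Thus (4–1) holds. If $u'\in C$, $|u'-tu|\le M\psi_k$ and $x'\in S(u')$, then $|x'-tG(u)|=O(\psi_k)$. So $\Gamma(S,C)$ has gaps of order $\psi$ whenever $C$ does, and 4.2 applies. $\square$

**4.4. Corollary.** *Let $C\subset\mathbb R^d$ have gaps of order $\psi$, with $\sum_k\psi_k^{-n}=\infty$. For almost every linear mapping $A:\mathbb R^d\to\mathbb R^n$, every sequence $C^\nu\xrightarrow{p}C$ satisfies*
$$d\!l^c(A(C^\nu),A(C))=O\big(\omega(d\!l^c(C^\nu,C))\big).$$

**Proof.** Apply 4.2(c) with $S=S'=0$. The embedding $u\mapsto(u,0)$ preserves $d^c$. $\square$

For $\psi\equiv1$, the modulus $\omega(\delta)$ has the order $\big(\log\log(1/\delta)/\log(1/\delta)\big)^{1/n}$.

**4.5. Corollary.** *Let $C\subset\mathbb R^d$ and $D\subset\mathbb R^n$ be nonempty and closed. Suppose that, for each $u\in C^\infty$ and $x\in D^\infty$,*
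$$d(tu,C)+d(tx,D)=O\big((\log t)^{1/n}\big)\qquad(t\to\infty).$$
*Then, for almost every $A$, the convergences $C^\nu\xrightarrow{p}C$ and $D^\nu\xrightarrow{p}D$ imply*
$$A(C^\nu)+D^\nu\xrightarrow{p}\operatorname{cl}(A(C)+D).$$

**Proof.** The set $C\times D$ has horizon cone $C^\infty\times D^\infty$ and gaps of order $\psi_k=k^{1/n}$. The first fact gives (4–1) for the constant mapping $S\equiv D$. By 1.1, it also gives $C^\nu\times D^\nu\xrightarrow{p}C\times D$. Apply 4.2(c) with $S'\equiv D^\nu$ and $C'=C^\nu$. $\square$

In contrast with [**8**, 5.10], the summands here may have opposite horizon directions.

## 5. SHARPNESS

When $d\le n$, almost every linear mapping is injective and satisfies the kernel condition. In all other dimensions, a single random construction shows that neither the series test nor the rate can be improved, for any gauge.

**5.1. Theorem.** *Let $d>n$, let $V=\mathbb R^{n+1}\times\{0\}\subset\mathbb R^d$, and let $\psi$ be a gauge.*

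(a) *If $\sum_k\psi_k^{-n}<\infty$, there is a closed discrete set $C\subset V$, with $C^\infty=V$, such that*
$$d(u,C)\le5\psi_k\qquad(u\in V,\ 2^k\le|u|\le2^{k+1},\ k\ge1)$$
*and $0\notin\operatorname{cl}A(C)$ for almost every $A\in\mathbb R^{n\times d}$. Thus $C$ has gaps of order $\psi$, but almost no linear mapping is stable at $C$.*

(b) *If $\sum_k\psi_k^{-n}=\infty$, there is a closed set $C\subset V$ with gaps of order $\psi$ such that, for almost every $A$, some sequence $C^K\xrightarrow{p}C$ satisfies*
$$\limsup_{K\to\infty}\frac{d\!l^c(A(C^K),A(C))}{\omega(d\!l^c(C^K,C))}>0.$$

**Proof.** Only the restriction of $A$ to $V$ matters, so we may take $d=n+1$. Put $\rho_k=\min\{\psi_k,2^{k/2}\}$ and $s_K=\sum_{k\le K}\rho_k^{-n}$. Then
$$\Sigma_K\le s_K\le\Sigma_K+3.$$
Let $Z_k$ be a maximal $\rho_k$-separated subset of the sphere $|z|=2^k$. For all $k\ge1$ and $z\in Z_k$, choose independent random points $\xi_z$, uniformly distributed in $z+\rho_k\mathbb B$. The set $\Xi$ of these points omits $0$ and has only finitely many points in each bounded set. Moreover,
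$$d(2^kw,\Xi)\le2\rho_k\qquad(|w|=1).\tag{5–1}$$
In particular, $\Xi^\infty=V$ and $\Xi$ has gaps of order $\psi$.

Fix $A$ of rank $n$. We first show that there is $a>0$, depending only on $A$, such that
$$\sum_{z\in Z_k}\mathbb P(A\xi_z\in U)\le a\rho_k^{-n}\operatorname{vol}U\qquad\text{for all $k$ and all Borel sets }U\subset\mathbb B.\tag{5–2}$$
A point $z$ contributes only if $|Az|\le(1+|A|)\rho_k$. It then lies within $O(\rho_k)$ of the line $\ker A$, and hence within $O(\rho_k)$ of one of the two points where that line meets the sphere. By separation, the number of such $z$ is bounded independently of $k$. Each $A\xi_z$ has the law of $Az+\rho_kA\xi$, with $\xi$ uniform in the unit ball. Since $A$ is onto, this law has a density bounded by $O(\rho_k^{-n})$. This proves (5–2).

(a) By (5–2) and the Borel–Cantelli lemma, almost surely only finitely many $A\xi_z$ lie in $\mathbb B$, and none equals $0$. Thus $\inf_z|A\xi_z|>0$ almost surely. By Fubini's theorem, we can fix a realization for which this holds for almost every $A$. Define
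$$C=\{\xi+m\xi/|\xi|\mid \xi\in\Xi,\ m=0,1,2,\dots\}.$$
This set is closed and discrete, $C^\infty=V$, and $\inf_{u\in C}|Au|=\inf_z|A\xi_z|$.

Let $u=tw$ with $|w|=1$ and $2^k\le t\le2^{k+1}$. By (5–1), some $\xi\in\Xi$ is within $2\rho_k$ of $2^kw$. The point $2^{-k}t\xi$ is within $4\rho_k$ of $u$ and within $1$ of $C$, so $d(u,C)\le5\psi_k$. Since every $A$ has a nonzero kernel vector in $V$, instability follows from 2.3.

(b) Let $\Xi_K=\{\xi_z\mid z\in Z_1\cup\dots\cup Z_K\}$, and put
$$\eta_K(A)=\max_{|y|\le1}d(y,A(\Xi_K)).$$
For fixed $A$ of rank $n$, we claim that almost surely
$$\limsup_{K\to\infty}\eta_K(A)/\varepsilon_K>0.\tag{5–3}$$

Set $v_K=(\log s_K)/(4as_K)$, which tends to zero. For large $K$, the unit ball contains disjoint open balls $U_1,\dots,U_l$ of volume $v_K$, where $l\ge c_n/v_K$ and $c_n>0$ depends only on $n$. Write $p_{z,i}=\mathbb P(A\xi_z\in U_i)$ for $z\in Z_1\cup\dots\cup Z_K$. By (5–2), for large $K$,
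$$p_{z,i}\le av_K\le\tfrac12,\qquad\sum_zp_{z,i}\le\tfrac14\log s_K.$$
Let $Q_i$ be the event that $A(\Xi_K)$ misses $U_i$. Independence gives
$$\mathbb P(Q_i)=\prod_z(1-p_{z,i})\ge\exp\Big(-2\sum_zp_{z,i}\Big)\ge s_K^{-1/2}.$$
For $i\ne j$, it also gives
$$\mathbb P(Q_i\cap Q_j)=\prod_z(1-p_{z,i}-p_{z,j})\le\mathbb P(Q_i)\mathbb P(Q_j).$$
The number $X$ of events $Q_i$ that occur therefore has variance at most $\mathbb EX$. By Chebyshev's inequality,
$$\mathbb P(X=0)\le\frac1{\mathbb EX}\le\frac{v_Ks_K^{1/2}}{c_n}\to0.$$
So almost surely $X>0$ for infinitely many $K$. For these $K$, we have $\eta_K(A)\ge(v_K/\operatorname{vol}\mathbb B)^{1/n}$, and this quantity is comparable to $\varepsilon_K$. This proves (5–3).

By Fubini's theorem, fix a realization for which (5–3) holds for almost every $A$, and take $C=\Xi$. Theorem 3.4, applied to $C\times\{0\}$, shows that $A(C)$ is dense for almost every $A$. Fix a matrix of rank $n$ with both properties.

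Choose a finite $2^{-K}$-net of the unit sphere that avoids $\ker A$. Scale its points to obtain a finite set $T_K$ on which $|z|\ge2^K$ and $|Az|\ge2$. Put $C^K=\Xi_K\cup T_K$.

Every point of $T_K$ or of $C\setminus\Xi_K$ has norm at least $2^K$, and so is within cosmic distance $2^{-K}$ of its own direction point. Since $C^\infty=V$ and $C^K$ is finite, it follows that
$$0<\delta_K:=d\!l^c(C^K,C)\le3\cdot2^{-K}.$$
Hence $\omega(\delta_K)\le\varepsilon_{K-2}=O(\varepsilon_K)$.

On the other hand, some $y\in\mathbb B$ has Euclidean distance at least $\min\{\eta_K(A),1\}$ from $A(C^K)$. By (1–2) and the density of $A(C)$,
$$d\!l^c(A(C^K),A(C))\ge\tfrac14\min\{\eta_K(A),1\}.$$
Together with (5–3), this proves (b). $\square$

We end with the planar case. Following Boshernitzan [**2**, section 7], call a set $C\subset\mathbb R^2$ *$g$-syndetic* if $d(u,C)<g(|u|)$ outside a bounded set. Call $g$ *P-negligible* if every closed discrete $g$-syndetic set has a dense projection in almost every direction. His Question 7.1 asks whether a P-negligible function can tend to infinity, and he suggests $\sqrt t$ as a candidate.

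**5.2. Corollary.** *A continuous nondecreasing function $g:[0,\infty)\to[0,\infty)$ with $g(1)>0$ is P-negligible if and only if*
$$\int_1^\infty\frac{dt}{t\,g(t)}=\infty.$$
*In particular, $\log(2+t)$ is P-negligible, and $\sqrt t$ is not.*

**Proof.** Take $n=1$, $d=2$ and $\psi_k=\max\{1,g(2^k)/6\}$. The integral diverges exactly when $\sum_k\psi_k^{-1}$ does.

Suppose it diverges, and let $C$ be closed and $g$-syndetic. Then $d(2^kw,C)=O(\psi_k)$ for every unit vector $w$. Divergence forces $\psi_k\le2^{k/2}$ for infinitely many $k$, so $C^\infty=\mathbb R^2$. By 3.4, applied to $C\times\{0\}$, almost every linear functional maps $C$ onto a dense set. By homogeneity, the same holds for the projection in almost every direction.

If the integral converges, then $\psi_k=g(2^k)/6$ for large $k$. The set in 5.1(a) is then $g$-syndetic, and almost none of its projections is dense. $\square$
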